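# Ranking from Tampered Pairwise Comparisons: When the Diameter Sets the Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study rank aggregation under the Bradley-Terry-Luce model when an adversary, having seen all the data, may insert, delete or rewrite a fraction $\gamma$ of the compared pairs at every item. On an Erdős-Rényi comparison graph with $n$ items and edge probability $p$, the scores are identifiable up to $\gamma=1/4$. Efficient recovery was known for $\gamma=O(\log(np)/\log n)$, with a guarantee on the average error. We show that one convex program tolerates every $\gamma<1/4$ down to $p\asymp \log n/n$, and we determine the entrywise error, which governs top-$K$ ranking. With $L$ comparisons per pair and constant $\gamma$, the minimax entrywise error is of order $\gamma\log n/(\sqrt L\log(np))$, capped at one. Tampering therefore costs a factor equal to the diameter of the graph. In the sparse regime we also find the exact leading constant.

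**Keywords:** Bradley-Terry-Luce model, Adversarial corruption, Entrywise error, Minimax risk, Top-$K$ ranking.

## 1. Introduction

Rankings built from pairwise comparisons distribute attention and money, so there is an incentive to tamper with them. Agarwal et al. (2020) formalized this under the Bradley-Terry-Luce (BTL) model. Their adversary knows the scores and the data, and alters a fraction $\gamma$ of the compared pairs at each item.

They showed that, given exact winning probabilities, the scores are identifiable when untouched pairs form a majority of every cut. On the random graph $\mathcal G_{n,p}$ this condition has a threshold at $\gamma=1/4$. Their polynomial-time algorithm tolerates $\gamma=O(\log(np)/\log n)$, which vanishes on sparse graphs, and has average error $O(\sqrt{\log n/L})$. They left open whether an efficient algorithm can tolerate more on sparse graphs, and whether one exists for every graph that meets the cut condition.

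A bound on the average error also leaves the main concern unaddressed. A manipulator usually wants to move one item, and the top $K$ items can be certified only if every score is accurate. The usual route to such $\ell_\infty$ bounds is the leave-one-out method (Chen et al., 2019). It needs the data of one item to be independent of the rest, which the adversary can prevent.

An earlier argument of Jang et al. (2016) does not have this weakness. They bound the error of an item by the errors of its neighbors, substitute the inequality into itself, and finish with an $\ell_2$ estimate. The argument is tight only for $p\gtrsim\sqrt{\log n/n}$, and for honest data it has been superseded. Its recursion, however, is deterministic, so it applies to tampered data.

**Main contributions.** We run this recursion for about $D=\log n/\log(np)$ rounds. Two things stand in the way: each substitution loses a constant factor, and a robust estimating equation stops responding to large errors. We handle both by applying the recursion to the truncated excess of the error over a threshold, and raising the threshold in each round. A round then costs an additive $O(\gamma/\sqrt L)$.

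We show that these costs are unavoidable. An adversary can gain $\gamma/\sqrt L$ on each layer of the graph around a target item, and the gains add up. Together the bounds give the minimax entrywise rate, and its exact constant on sparse graphs. Along the way we answer both questions of Agarwal et al. affirmatively.

**Related work.** For honest data, Negahban et al. (2017) obtained optimal $\ell_2$ bounds. Top-$K$ guarantees are due to Chen and Suh (2015), Jang et al. (2016) and Chen et al. (2019). Entrywise bounds for general or semi-random designs appear in Yang et al. (2024), Lee et al. (2026), Han et al. (2026) and Yang and Ma (2026). In those settings the outcomes follow the model. Datar et al. (2022) study dishonest voters, a different form of corruption.

Osting et al. (2013) proposed least absolute deviations for ranking, and Huang et al. (2017) treat a related problem by truncated least squares. Our rising thresholds follow De Giorgi (1957), and the contraction step resembles expander decoding (Sipser and Spielman, 1996). The estimating equation uses the mid-$p$ value of Lancaster (1961). The converses use the two-point principle of robust statistics (Huber, 1964; Chen et al., 2018).

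**Notation.** We write $\sigma(z)=1/(1+e^{-z})$, and $\Phi$ for the standard normal distribution function. A graph $\mathcal G=([n],\mathcal E)$ has adjacency matrix $A$ and degrees $d_i$, and $j\sim i$ means $\{i,j\}\in\mathcal E$. The all-ones matrix is $J$. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the parameters $\kappa$ and $\gamma_0$ below. Throughout, $n$ is sufficiently large.

## 2. Problem Formulation

**Comparison model and assumptions.** Fix $\kappa>0$ and $\gamma_0\in(0,1/4)$.

- *Preference scores.* The log-scores lie in
$$\Theta=\Big\{\theta\in\mathbb R^n:\ \sum_i\theta_i=0,\ \max_i\theta_i-\min_i\theta_i\le\kappa\Big\}.$$
- *Pairwise comparisons.* Each edge of $\mathcal G$ is compared $L\ge1$ times. The number of wins of $i$ over $j$ is $Y_{ij}\sim\mathrm{Bin}(L,\sigma(\theta_i-\theta_j))$, independently over edges, and $Y_{ji}=L-Y_{ij}$.
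- *Tampering.* A possibly randomized adversary sees $(\theta,\mathcal G,Y)$ and reports an edge set $\tilde{\mathcal E}$ with counts $\tilde Y_{ij}=L-\tilde Y_{ji}\in\{0,\dots,L\}$. A pair is *tampered* if it was inserted, deleted, or given a different count. The adversary is *admissible* if each item $i$ lies in at most $\gamma d_i$ tampered pairs. We assume $\gamma\le\gamma_0$.

**Performance metric and goal.** The minimax error $\mathcal R(\mathcal G)$ is the infimum of all $r$ for which some estimator satisfies
$$\mathbb P\{\|\hat\theta-\theta\|_\infty>r\}\le 1/4$$
for every $\theta\in\Theta$ and every admissible adversary. Our converses for $\mathcal R(\mathcal G)$ allow the estimator to know $\mathcal G$. Our algorithms use only the reported graph.

In this definition the worst scores may depend on the graph. We therefore also consider $\mathcal R^\circ(n,p)$. It is defined in the same way, except that $\theta$ is fixed first, $\mathcal G\sim\mathcal G_{n,p}$ is drawn afterwards, and the estimator sees only the reported data.

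## 3. Main Results

Put $\eta=(1/4-\gamma_0)/20$. Call $\mathcal G$ *$(d,\lambda)$-balanced* if
$$|d_i-d|\le\eta d\ \text{ for all } i,\qquad \|A/d-J/n\|_{\rm op}\le\lambda .$$
We write
$$\delta=\sqrt{\frac{\log n}{d}},\qquad D=\frac{\log n}{\log d},\qquad D_\lambda=\Big\lceil\frac{\log n}{\log(1/\lambda)}\Big\rceil ,$$
with $d=np$ for random graphs. We begin with deterministic graphs. Algorithm 1 is described in Section 5.1 and does not need to know $\gamma$.

**Theorem 1.** *Let $\mathcal G$ be $(d,\lambda)$-balanced with $d\ge C\log n$ and $\lambda\le1/C$, and let $\theta\in\Theta$. With probability at least $1-n^{-2}$, simultaneously for all admissible tamperings, Algorithm 1 satisfies*
$$\frac1n\|\hat\theta-\theta\|_1\lesssim\frac{\delta+\gamma}{\sqrt L},\qquad
\|\hat\theta-\theta\|_\infty\lesssim\frac{\delta+(\gamma+\delta^2)D_\lambda}{\sqrt L}.$$

The converse needs no expansion. Let $\Delta_K$ be the gap between the $K$th and $(K+1)$th largest log-scores.

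**Theorem 2.** *Let $\mathcal G$ be connected with $\gamma\min_i d_i\ge16\log n$, and let*
$$0<H\le\min\big\{\kappa/6,\ \gamma\,\mathrm{diam}(\mathcal G)/\sqrt L\big\}.$$
*Then $\mathcal R(\mathcal G)\ge H/2$. Moreover, for each $1\le K<n$, every procedure misidentifies the top $K$ items with probability at least $1/3$, for some $\theta\in\Theta$ with $\Delta_K=H$ and some admissible adversary.*

On random graphs the two bounds meet.

**Theorem 3.** *Let $\mathcal G\sim\mathcal G_{n,p}$ with $np\ge C\log n$. With probability at least $1-n^{-2}$, Theorem 1 applies with $D_\lambda\lesssim D$. If in addition $\gamma np\ge32\log n$ or $np\ge\log^3n$, then on the same event*
$$\mathcal R(\mathcal G)\asymp\min\Big\{1,\ \sqrt{\frac{\log n}{npL}}+\frac{\gamma}{\sqrt L}\cdot\frac{\log n}{\log (np)}\Big\}.$$

In particular, efficient recovery on sparse graphs is possible up to the identifiability threshold $1/4$. This answers the first question of Agarwal et al.

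To identify the constant, define the *least absolute deviations* (LAD) estimator as any mean-zero minimizer of
$$\sum_{\{i,j\}\in\tilde{\mathcal E}}|\vartheta_i-\vartheta_j-\tilde z_{ij}|,\qquad \tilde z_{ij}=\log\frac{\tilde Y_{ij}+1/2}{\tilde Y_{ji}+1/2}. \tag{1}$$

**Theorem 4.** *Fix $\gamma\in(0,1/4)$. Suppose that $np/\log n\to\infty$, $np=n^{o(1)}$ and $L/D^2\to\infty$. With probability tending to one over $\mathcal G\sim\mathcal G_{n,p}$,*
$$\mathcal R(\mathcal G)=(1+o(1))\,\frac{2\cosh(\kappa/2)\,\Phi^{-1}(\tfrac12+\gamma)}{\sqrt L}\cdot\frac{\log n}{\log(np)},$$
*and LAD attains this error.*

The first factor is the largest bias that tampering can give a sample median at the worst noise level. The theorem says that this bias is incurred once per layer of the graph.

The factor $D$ is not an artifact of letting the scores depend on the graph. Once $L\ge D^2$, it is present for scores fixed in advance.

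**Theorem 5.** *If $np\ge C\log n$ and $\delta\le\gamma\le\gamma_0$, then $\mathcal R^\circ(n,p)\asymp\gamma\min\{1,D/\sqrt L\}$. The rate is attained in polynomial time.*

The second question of Agarwal et al. has an elementary answer, by the usual cut argument for $\ell_1$ minimization.

**Proposition 6.** *Take any reported graph with any real values $\tilde z_{ij}=-\tilde z_{ji}$. Call an edge accurate if $|\tilde z_{ij}-(\theta_i-\theta_j)|\le\varepsilon$. If accurate edges form a strict majority of every cut, then every mean-zero minimizer of the sum in (1) satisfies $\|\hat\theta-\theta\|_\infty\le(n-1)\varepsilon$.*

With exact log-odds on the untouched pairs, a linear program therefore recovers $\theta$ exactly.

**Remark 1.** Under the conditions of Theorem 3, and for $\Delta_K\le c$, top-$K$ ranking is possible exactly when
$$L\gtrsim\frac1{\Delta_K^2}\Big(\frac{\log n}{np}+\gamma^2D^2\Big),$$
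up to the constant. Sufficiency follows from Theorem 1. The second term is necessary by Theorem 2, and the first is necessary already for honest data (Jang et al., 2016, Theorem 2).

**Remark 2.** Jang et al. suspected that sparse graphs are harder than dense ones for spectral ranking. Chen et al. (2019) showed that, in order of magnitude, they are not. Under tampering there is such a distinction, and it applies to every estimator. For constant $\gamma$, the error is $O(1/\sqrt L)$ uniformly in $L$ if and only if $np\ge n^{\Omega(1)}$.

## 4. Conclusion and Future Work

Convex programming ranks tampered data up to the identifiability threshold. The adversary's effect on the average error is $O(\gamma/\sqrt L)$, while its effect on a chosen item is larger by the diameter.

Several cases remain open. Our bounds on $\mathcal R(\mathcal G)$ need not match when both $np<\log^3n$ and $\gamma np<32\log n$. We have not determined $\mathcal R^\circ$ for $\gamma<\delta$, nor optimized the dependence on $\kappa$ outside Theorem 4. Sharp entrywise bounds for graphs with very uneven degrees would also be of interest.

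## 5. Proof of Theorem 1

### 5.1 Algorithm Description

For $y\in\{0,\dots,L\}$ and $z\in\mathbb R$, let
$$\psi(y,z)=\mathbb E\,\mathrm{sgn}(Y'-y),\qquad Y'\sim\mathrm{Bin}(L,\sigma(z)).$$
This function takes values in $[-1,1]$, increases in $z$, and satisfies $\psi(L-y,-z)=-\psi(y,z)$.

> **Algorithm 1.**
>
> **Input:** the reported edges and counts.
>
> **Compute** a mean-zero minimizer $\vartheta$ of the convex function
> $$\sum_{\{i,j\}\in\tilde{\mathcal E}}\int_0^{\vartheta_i-\vartheta_j}\psi(\tilde Y_{ij},z)\,dz .$$
> If there is none, set $\vartheta=0$.
>
> **Output** $\hat\theta$, obtained by clipping each coordinate of $\vartheta$ to $[-\kappa,\kappa]$.

For $L=1$ we have $\psi(y,z)=\sigma(z)-y$, so the method is maximum likelihood. For large $L$ it is a smoothed form of LAD. Clipping cannot increase any coordinate error, and it keeps every error below $2\kappa$.

### 5.2 Proof Outline

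Let $x=\sqrt L(\vartheta-\theta)$, and define the honest edge functions
$$\varphi_{ij}(s)=\psi\big(Y_{ij},\ \theta_i-\theta_j+s/\sqrt L\big).$$
Define $\tilde\varphi_{ij}$ in the same way from the reported data. Then $x$ is a mean-zero minimizer of
$$\tilde F(x)=\sum_{\{i,j\}\in\tilde{\mathcal E}}\int_0^{x_i-x_j}\tilde\varphi_{ij}(s)\,ds .$$

The first three lemmas are deterministic. They use only that the edge functions are nondecreasing, take values in $[-1,1]$, satisfy $\varphi_{ji}(s)=-\varphi_{ij}(-s)$, and agree with their reported versions on untampered pairs.

We take $\lambda\le\eta$. We allow an exceptional set $\mathcal E_0\subseteq\mathcal E$ with at most $2\eta d$ edges at each item, and consider two conditions, with constants $c_0\le1$ and $R$.

- **(Lin)** Every $\varphi_{ij}$ is 1-Lipschitz, and $|\sum_{j\sim i}\varphi_{ij}(0)|\le\beta d$ for all $i$, where $\beta\ge1/n$. Outside $\mathcal E_0$, $\varphi_{ij}'\ge c_0$ on $[-1,1]$. Also $\beta+\gamma\le c_1$, for a sufficiently small constant $c_1$.
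- **(Sat)** Outside $\mathcal E_0$, $\varphi_{ij}(R)\ge1-\eta$ for both orientations of the edge.

Let $P=A/d$. For a threshold $t$, define the truncated excess $e_t\in[0,1]^n$ by
$$e_t(i)=\min\{1,(x_i-t)_+\}.$$
The inequality that we iterate has parameters $\alpha\ge0$ and $B\ge1$:
$$B(Pe_t)(i)\le1\quad\Longrightarrow\quad x_i\le t+\alpha+B(Pe_t)(i)\qquad\text{for all }i,t. \tag{2}$$

**Lemma 1.** *Suppose that (2) holds and $\frac1n\sum_ie_{t_0}(i)\le m\le\frac1{2B}$. If $\sqrt n(2B\lambda)^k<1$, then*
$$\max_ix_i\le t_0+k(\alpha+Bm)+\sqrt n\,(2B\lambda)^k .$$

**Lemma 2.** *Under either condition, $\tilde F$ has a mean-zero minimizer. Every such minimizer satisfies $\|x\|_1/n\lesssim\beta+\gamma$ under (Lin), and $\|x\|_1/n\lesssim1$ under (Sat).*

**Lemma 3.** *Suppose the reported edge functions are continuous. Every minimizer satisfies (2), with $\alpha=8(\beta+\gamma)/c_0$ and $B=16/c_0$ under (Lin), and with $\alpha=R+1$ and $B=1/\eta$ under (Sat).*

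We combine them as follows. Take $k=3D_\lambda$. For small $\lambda$ we have $2B\lambda\le\sqrt\lambda$, so $\sqrt n(2B\lambda)^k\le1/n$. Under (Lin), use $t_0=0$ and $m=C(\beta+\gamma)$. Under (Sat), use $m=\eta/2$ and $t_0=C/m$, which is valid by Markov's inequality. The hypotheses are symmetric under $x\mapsto-x$, so
$$\|x\|_\infty\lesssim(\beta+\gamma)D_\lambda\ \text{ under (Lin)},\qquad \|x\|_\infty\lesssim D_\lambda\ \text{ under (Sat)}. \tag{3}$$

Randomness enters only through the next lemma, which concerns the honest data alone.

**Lemma 4.** *All the $\varphi_{ij}$ are 1-Lipschitz. There are constants $c_0,R$ such that, with probability at least $1-n^{-2}$, the following hold for some exceptional set $\mathcal E_0$.*

1. *Outside $\mathcal E_0$, $\varphi_{ij}'\ge c_0$ on $[-2,2]$.*
2. *If $L\ge R^2$, then (Sat) holds.*
3. *Some mean-zero vector $u$ satisfies $\|u\|_\infty\lesssim\delta$ and $|\sum_{j\sim i}\varphi_{ij}(u_i-u_j)|\lesssim\delta^2d$ for all $i$.*

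We can now prove the theorem. Note that $\delta$ is as small as we wish, because $d\ge C\log n$.

Suppose first that $\gamma\le c_1/2$. The shifted functions $s\mapsto\varphi_{ij}(u_i-u_j+s)$ satisfy (Lin) with $\beta=O(\delta^2)$, and $x-u$ minimizes the corresponding objective. Lemma 2 and (3) give
$$\|x-u\|_1/n\lesssim\gamma+\delta^2,\qquad\|x-u\|_\infty\lesssim(\gamma+\delta^2)D_\lambda .$$
Adding $\|u\|_\infty\lesssim\delta$ proves both claims.

Suppose next that $\gamma>c_1/2$. If $L\ge R^2$, the bounds under (Sat) suffice. If $L<R^2$, the bound $2\kappa$ from clipping suffices. $\square$

**Computation.** Exact minimization is unnecessary. Suppose $\tilde F(x)$ is within $1/n$ of the minimum. Then $\tilde F(x)\le1/n$, and each partial derivative is at most 1 in absolute value, since the second partial derivatives are at most $n/2$. The proofs below absorb both errors. By Lemma 2 the search can be confined to $\|\vartheta\|_\infty\le Cn$. Standard convex optimization therefore takes time polynomial in $n$ and $L$.

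### 5.3 Proof of Lemma 1

Let $t\ge t_0$ and $t'=t+\alpha+Bm$. The mean of $e_t$ is at most $m$, since $e_t$ decreases with $t$.

If $B(Pe_t)(i)\le1$, then (2) gives $e_{t'}(i)\le B\big((Pe_t)(i)-m\big)_+$. Otherwise $(Pe_t)(i)-m\ge1/(2B)$, while $e_{t'}(i)\le1$. In both cases,
$$e_{t'}(i)\le2B\big((Pe_t)(i)-m\big)_+\le2B\,\big|\big((P-J/n)e_t\big)(i)\big| .$$
Hence $\|e_{t'}\|_2\le2B\lambda\|e_t\|_2$.

After $k$ rounds the threshold is $t_k=t_0+k(\alpha+Bm)$, and
$$\|e_{t_k}\|_\infty\le\|e_{t_k}\|_2\le\sqrt n(2B\lambda)^k<1 .$$
The truncation at 1 is therefore inactive, and the claim follows. $\square$

### 5.4 Proof of Lemma 2

Let $N(x)=\sum_i|x_i-\mathrm{med}(x)|$. For mean-zero $x$ we have $\|x\|_1\le2N(x)$. Any set $\mathcal H$ of pairs with maximum degree $h$ satisfies
$$\sum_{\mathcal H}|x_i-x_j|\le hN(x). \tag{4}$$
For $|S|\le n/2$, the number of edges leaving $S$ is
$$\sum_{i\in S}d_i-\mathbf 1_S^\top A\mathbf 1_S\ge\big(1-\eta-|S|/n-\lambda\big)d|S|\ge(\tfrac12-2\eta)d|S| .$$
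Integrating over the level sets on each side of the median gives
$$\sum_{\mathcal E}|x_i-x_j|\ge(\tfrac12-2\eta)\,d\,N(x). \tag{5}$$
Put $V_{ij}(s)=\int_0^s\varphi_{ij}$. A tampered pair changes the objective by at most $2|x_i-x_j|$. By (4),
$$\tilde F(x)\ge\sum_{\mathcal E}V_{ij}(x_i-x_j)-2\gamma(1+\eta)\,d\,N(x). \tag{6}$$

*Under (Sat).* We have $V_{ij}(s)\ge(1-\eta)|s|-2R$ outside $\mathcal E_0$, and $V_{ij}(s)\ge-|s|$ always. Using (4)–(6) and $|\mathcal E|\le nd$,
$$\tilde F(x)\ge(\tfrac12-2\gamma-7\eta)\,dN(x)-2Rnd\ge\eta\,dN(x)-2Rnd .$$
So $\tilde F$ is coercive on mean-zero vectors. A minimizer has $\tilde F(x)\le\tilde F(0)=0$, and hence $N(x)\le2Rn/\eta$.

*Under (Lin).* Convexity gives $V_{ij}(s)\ge\varphi_{ij}(0)s$. Outside $\mathcal E_0$, for every $a\in(0,1]$,
$$V_{ij}(s)-\varphi_{ij}(0)s\ge\frac{c_0}2\min\{s^2,|s|\}\ge\frac{c_0}2\big(a|s|-a^2\big).$$
The linear terms sum to
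$$\sum_i(x_i-\mathrm{med}(x))\sum_{j\sim i}\varphi_{ij}(0)\ge-\beta dN(x).$$
By (4) and (5), $\sum_{\mathcal E\setminus\mathcal E_0}|x_i-x_j|\ge dN(x)/4$. Therefore
$$\tilde F(x)\ge\Big(\frac{c_0a}8-\beta-4\gamma\Big)dN(x)-\frac{c_0a^2}2nd .$$
Take $a=64(\beta+\gamma)/c_0$, which is at most 1 for small $c_1$. The bracket is then at least $c_0a/16$. This gives coercivity, and $N(x)\le8an$ at a minimizer. $\square$

### 5.5 Proof of Lemma 3

The $i$th partial derivative of $\tilde F$ vanishes at $x$. Restoring the honest data changes it by at most $2\gamma d_i$, so
$$\sum_{j\sim i}\varphi_{ij}(x_i-x_j)\le2\gamma d_i. \tag{7}$$

*Under (Lin).* We may assume $x_i>t$. Put $a=\min\{1,x_i-t\}$, so that $x_i-x_j\ge a-(x_j-t)_+$. Since $\varphi_{ij}$ is monotone, 1-Lipschitz and bounded by 1,
$$\varphi_{ij}(x_i-x_j)\ge\varphi_{ij}(a)-2e_t(j).$$
At least $d/2$ edges at $i$ lie outside $\mathcal E_0$. Summing and using (7),
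$$\tfrac12c_0ad-\beta d-2d(Pe_t)(i)\le4\gamma d .$$
Thus $a\le\alpha+\frac B4(Pe_t)(i)$. For small $c_1$ we have $\alpha\le1/2$, so the premise of (2) forces $a<1$. Then $a=x_i-t$, which proves (2).

*Under (Sat).* The premise of (2) implies that at most $\eta d$ neighbors have $x_j\ge t+1$. Suppose $x_i>t+R+1$. Then all but $3\eta d$ terms in (7) are at least $1-\eta$. Their total is at least $(1-\eta)d_i-6\eta d>d_i/2$, which contradicts (7). $\square$

### 5.6 Proof of Lemma 4

Let $g=\mathrm{sgn}(Y'-Y_{ij})$, where $Y'\sim\mathrm{Bin}(L,\sigma(z))$, $z=\theta_i-\theta_j+s/\sqrt L$, and $Y_{ij}$ is held fixed. Differentiating in the natural parameter,
$$\varphi_{ij}'(s)=\frac{\mathrm{Cov}(g,Y')}{\sqrt L}\in(0,\tfrac12],\qquad
|\varphi_{ij}''(s)|=\frac{\big|\mathbb E[(g-\mathbb Eg)(Y'-\mathbb EY')^2]\big|}{L}\le\frac12 .$$

Let $\mathcal E_0$ consist of the edges with $|Y_{ij}-\mathbb EY_{ij}|>\sqrt{L/(4\eta)}$. By Chebyshev's inequality, each edge lies in $\mathcal E_0$ with probability at most $\eta$. By Chernoff's inequality, every item has at most $2\eta d$ such edges, except with probability $n^{-3}$.

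*Part 1.* Outside $\mathcal E_0$, and for $|s|\le2$, we have $|z|\le\kappa+2$ and $|Y_{ij}-\mathbb EY'|\lesssim\sqrt L$. Writing the covariance with two independent copies of $Y'$ gives
$$\varphi_{ij}'(s)\ge4\,\mathbb P\{Y'\ge Y_{ij}+\sqrt L\}\,\mathbb P\{Y'\le Y_{ij}-\sqrt L\}.$$
For large $L$ this is bounded below, by the Berry-Esseen theorem. For the finitely many remaining $L$, use positivity and compactness.

*Part 2.* For $s=R\le\sqrt L$ we have $\mathbb EY'\ge\mathbb EY_{ij}+\sigma'(\kappa+1)R\sqrt L$. If $R$ is a large constant, Chebyshev's inequality gives $\mathbb P\{Y'\le Y_{ij}\}\le\eta/2$ outside $\mathcal E_0$.

*Part 3.* At $s=0$ the variables $Y'$ and $Y_{ij}$ are exchangeable, so $\mathbb E\varphi_{ij}(0)=0$. Put
$$\xi_i=\sum_{j\sim i}\varphi_{ij}(0),\qquad W_{ij}=\varphi_{ij}'(0),\qquad w_i=\sum_{j\sim i}\mathbb EW_{ij},\qquad u_i=-\xi_i/w_i .$$
Part 1 gives $w_i\gtrsim d$. By Hoeffding's inequality, $\xi_i$ and $\sum_{j\sim i}W_{ij}-w_i$ are $O(\delta d)$ for all $i$, except with probability $O(n^{-3})$. Hence $\|u\|_\infty\lesssim\delta$. By Taylor's theorem,
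$$\sum_{j\sim i}\varphi_{ij}(u_i-u_j)=\Big(\sum_{j\sim i}W_{ij}-w_i\Big)u_i+\sum_{j\sim i}\frac{W_{ij}}{w_j}\sum_{l\sim j}\varphi_{jl}(0)+O(\delta^2d).$$

The first term is $O(\delta^2d)$. In the double sum, the terms with $l=i$ contribute $O(1)$. Condition on the counts at $i$. The remaining terms involve at most $4d^2$ independent centered edge variables, each bounded by 1 and with coefficient $O(1/d)$. Their sum is $O(\sqrt{\log n})$, except with probability $n^{-4}$.

Since $\delta^2d=\log n$, the required bound follows. Subtracting the mean of $u$ changes none of its differences. $\square$

## 6. Proof of Theorem 2

**Lemma 5.** *Let $\theta^+,\theta^-\in\Theta$, and let $\tau_{ij}$ be the total variation distance between the two laws of $Y_{ij}$. Suppose that for some $\varepsilon\in(0,1)$ and all $i$,*
$$\sum_{j\sim i}\tau_{ij}\le2(1-\varepsilon)\gamma d_i,\qquad\varepsilon^2\gamma d_i\ge4\log n .$$
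*Then there are admissible adversaries for which the two laws of the reported data are within $2/n$ in total variation.*

*Proof.* On each edge independently, each adversary uses a maximal coupling to turn its law into the average of the two laws. The edge is altered with probability $\tau_{ij}/2$. By Chernoff's inequality, the budget at $i$ is exceeded with probability at most $e^{-\varepsilon^2\gamma d_i/2}\le n^{-2}$. If any budget would be exceeded, the adversary does nothing. Each reported law is then within $1/n$ of the same product measure. $\square$

The relative entropy between $\mathrm{Bin}(L,\sigma(z))$ and $\mathrm{Bin}(L,\sigma(z'))$ is at most $L(z-z')^2/8$. By Pinsker's inequality, their total variation distance is at most
$$\sqrt L\,|z-z'|/4. \tag{8}$$

Choose items $a,b$ at distance $\mathrm{diam}(\mathcal G)$, and set
$$f(i)=H\,\frac{\mathrm{dist}(b,i)}{\mathrm{diam}(\mathcal G)}-\frac H2 .$$
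Let $\theta^0$ equal $0$ at $a$ and $b$, $\kappa/3$ at $K-1$ other items, and $-\kappa/3$ elsewhere. Let $\theta^\pm$ be $\theta^0\pm f$, centered.

Both vectors lie in $\Theta$ and have $\Delta_K=H$. The $K$th item is $a$ under $\theta^+$ and $b$ under $\theta^-$. Also $\|\theta^+-\theta^-\|_\infty\ge H$.

Along any edge, $f$ changes by at most $\gamma/\sqrt L$, so (8) gives $\tau_{ij}\le\gamma/2$. Lemma 5 applies with $\varepsilon=1/2$. Every test between the two hypotheses therefore errs with probability at least $1/2-1/n$ under one of them. Both claims follow. $\square$

## 7. Proof of Theorem 3

By Appendix A, $\mathcal G$ is $(d,C'/\sqrt d)$-balanced with the stated probability. Then $D_\lambda\lesssim D$, and $\mathcal G$ is connected by (5).

If $\gamma\ge32\delta^2$, then $\delta^2D\le\gamma D$. If $d\ge\log^3n$, then $\delta^2D\le\delta$. In either case, Theorem 1 and clipping give the upper bound.

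For the lower bound, take the $n$ vectors obtained by raising one coordinate of $0$ by $h=\min\{\kappa,c\delta/\sqrt L\}$ and centering. They are $h$ apart in $\ell_\infty$. Each honest law has relative entropy at most $dLh^2/4$ from the law at $\theta=0$. For small $c$, Fano's inequality gives $\mathcal R(\mathcal G)\ge h/2$.

Since all degrees are at most $2d$, we have $\mathrm{diam}(\mathcal G)\gtrsim D$. If $\gamma\ge32\delta^2$, Theorem 2 gives $\mathcal R(\mathcal G)\gtrsim\min\{1,\gamma D/\sqrt L\}$. Otherwise $d\ge\log^3n$ and $\gamma D\lesssim\delta$, so the Fano bound suffices. $\square$

## 8. Proof of Theorem 4

Take $\gamma_0=\gamma$, and assume that $\mathcal G$ is $(d,C'/\sqrt d)$-balanced. Put
$$v=\sigma'(\kappa)^{-1/2}=2\cosh(\kappa/2),\qquad q=v\,\Phi^{-1}(\tfrac12+\gamma).$$
Fix a small $\varepsilon>0$. The assumptions imply that $d$, $D$ and $L$ all tend to infinity.

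**Upper bound.** Let $z_{ij}$ be the honest version of $\tilde z_{ij}$, and let $\zeta_{ij}=\sqrt L(z_{ij}-\theta_i+\theta_j)$. Uniformly over $\Theta$, $\zeta_{ij}$ is asymptotically centered normal, with variance $1/\sigma'(\theta_i-\theta_j)\le v^2$.

The scaled LAD error $x=\sqrt L(\hat\theta-\theta)$ minimizes $\tilde F$ for the edge functions $\varphi_{ij}(s)=\mathrm{sgn}(s-\zeta_{ij})$. Choose $R$ with $\mathbb P\{|\zeta_{ij}|\ge R\}\le\eta$. Then (Sat) holds with probability tending to one, and Lemma 2 gives $\|x\|_1/n\le C$.

There is a constant $\rho\in(0,1)$, depending on $\varepsilon$, such that for large $L$,
$$\mathbb P\{\zeta_{ij}\ge q+\varepsilon\}\le\tfrac12-\gamma-4\rho .$$
Since $d/\log n\to\infty$, with probability tending to one every item $i$ has at most $(\frac12-\gamma-3\rho)d_i$ neighbors with $\zeta_{ij}\ge q+\varepsilon$.

Suppose that $(Pe_t)(i)\le\varepsilon\rho$ and $x_i>t+q+2\varepsilon$. At most $\rho d\le2\rho d_i$ neighbors have $x_j>t+\varepsilon$. So at least $(\frac12+\gamma+\rho)d_i$ neighbors have $x_i-x_j>\zeta_{ij}$.

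Lowering $x_i$ then decreases the honest objective at rate at least $2(\gamma+\rho)d_i$. Tampering changes this rate by at most $2\gamma d_i$, which contradicts minimality. Hence (2) holds with $\alpha=q+2\varepsilon$ and $B=1/(\varepsilon\rho)$.

Apply Lemma 1 with $m=\varepsilon/B$, $t_0=C/m$ and $k=\lceil(1+\varepsilon)D\rceil$. Then $\sqrt n(2BC'/\sqrt d)^k\to0$. The same argument applies to $-x$, so
$$\|x\|_\infty\le(1+\varepsilon)(q+3\varepsilon)D+O_\varepsilon(1).$$

**Lower bound.** Set
$$r=\lfloor(1-\varepsilon)D\rfloor,\qquad h=\frac{q-\varepsilon}{\sqrt L},\qquad f(i)=(r-\mathrm{dist}(1,i))_+ .$$
Then $hr\to0$. Let $\theta^0_i$ equal $\kappa-2hr$ if $\mathrm{dist}(1,i)$ is odd, and $0$ otherwise. Let $\theta^\pm$ be $\theta^0\pm hf$, centered. Both lie in $\Theta$.

The two laws agree on every edge along which $f$ is constant. Any other edge joins consecutive layers, so its two score differences are $2h$ apart and have absolute value $\kappa+o(1)$. Binomial laws have monotone likelihood ratio, so their total variation distance is attained on a half-line. The central limit theorem then gives
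$$\tau_{ij}\to2\Phi\big((q-\varepsilon)/v\big)-1<2\gamma .$$
Thus Lemma 5 applies for large $n$.

The support of $f$ has at most $2(2d)^r=o(n)$ items. Centering is therefore negligible, and $\theta^+_1-\theta^-_1=(2-o(1))hr$. It follows that $\mathcal R(\mathcal G)\ge(1-o(1))hr$. Letting $\varepsilon\to0$ in both bounds completes the proof. $\square$

## 9. Proof of Theorem 5

**Upper bound.** Since $\gamma\ge\delta$, Algorithm 1 has error $O(\gamma D/\sqrt L)$. It remains to achieve $O(\gamma)$.

Let $M(t)=\frac1n\sum_j\sigma(t-\theta_j)$. Because $\theta$ is independent of $\mathcal G$, Bernstein's inequality shows that, with high probability, the reported winning rate of every item $i$ is $M(\theta_i)+O(\delta+\gamma)$.

Define $\hat M$ in the same way from the output of Algorithm 1. The $\ell_1$ bound of Theorem 1 gives $\|\hat M-M\|_\infty\lesssim\gamma$. Also $M'\ge\sigma'(2\kappa)$ on $[-\kappa,\kappa]$. So the point of $[-\kappa,\kappa]$ at which $\hat M$ is closest to the winning rate of $i$ lies within $O(\gamma)$ of $\theta_i$.

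**Lower bound.** We have $\gamma d\ge\sqrt C\log n$. If $D\le20$, apply Lemma 5 and (8) to $0$ and to the centered vector with one coordinate raised by $\min\{\kappa,\gamma/\sqrt L\}$. Neither vector depends on the graph, and the bound follows.

Now let $D>20$, and put
$$r=\lfloor D/10\rfloor,\qquad H=c\gamma\min\{1,r/\sqrt L\},\qquad H_j=H(1-j/r),$$
with $c$ small. Draw the scores independently and uniformly from $[0,\kappa]$, independently of $\mathcal G$, and center them only at the end. We couple two copies of this experiment.

*The layers.* In the first copy let $I_j=[0,\kappa-H_j]$. In the second let $I_j=[H_j,\kappa]$. In each copy put $T_0=\{1\}$. For $1\le j<r$, let $T_j$ consist of the unused items that are adjacent to $T_{j-1}$ and have score in $I_j$. Let $T=\bigcup_jT_j$ and $U=[n]\setminus T$.

With high probability all degrees are at most $2d$, so the ball of radius $r$ about item 1 has at most $2(2d)^r\le2n^{1/5}$ vertices. Since $n^{2/5}p\to0$, this ball induces a tree with high probability. In that case $T$ induces a tree, and each item of $U$ has at most one neighbor in $T$.

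*The conditional laws.* Fix a labeled tree rooted at 1, with depth below $r$ and at most $2n^{1/5}$ vertices. Consider the event that $\theta_1\in I_0$ and $T$ induces this tree. It holds exactly when:

- the graph induced on the tree's vertices is the tree;
- the scores on layer $j$ lie in $I_j$;
- for $1\le j<r$, no item of $U$ with score in $I_j$ is adjacent to $T_{j-1}$.

Given this event, the scores on $T_j$ are independent and uniform on $I_j$. The scores on $U$ are independent, with density proportional to
$$\prod_{j=1}^{r-1}(1-p)^{|T_{j-1}|\,\mathbf 1\{t\in I_j\}}=1+O(p|T|).$$
The edges inside $U$, and between $T_{r-1}$ and $U$, are unconditioned.

The reflection $t\mapsto\kappa-t$ exchanges the two copies, so the event has the same probability in both. By tensorization of the Hellinger distance, the two laws of the scores on $U$ are within $O(\sqrt n\,p|T|)=o(1)$ in total variation.

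*The coupling.* With probability $1-H/\kappa-o(1)$ we can therefore arrange the following.

- The trees coincide, and the scores on $T_j$ are larger by $H_j$ in the second copy.
- The scores on $U$ coincide.
- The graphs coincide, except for edges between $T\setminus T_{r-1}$ and $U$.

Each of these exceptional edges ends at an item of $U$ whose score is within $H$ of $0$ or $\kappa$. For small $c$, Chernoff's inequality shows that, with high probability, every item has at most $\gamma d/8$ neighbors with such scores in each copy. An item of $U$ meets at most one exceptional edge in each copy. The graphs thus differ in at most $\gamma d/4$ edges at any item.

On a common edge, the score difference changes by at most $H/r\le c\gamma/\sqrt L$. Couple the counts maximally and independently. By (8) and Chernoff's inequality, with high probability they differ on at most $\gamma d/4$ edges at any item.

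*Conclusion.* In the first copy, the adversary samples the second copy from the coupling, and reports its data whenever that is admissible. In the second copy, the adversary does nothing. With probability at least $0.9$ the reports coincide, while the centered scores of item 1 differ by $(1-o(1))H$.

In one of the copies, any given estimator therefore errs by more than $H/3$ with probability at least $0.45$. Averaging over the prior gives a fixed $\theta\in\Theta$ with the same property. Since $H\asymp\gamma\min\{1,D/\sqrt L\}$, the proof is complete. $\square$

## Appendix A. Random Graphs Are Balanced

Let $d=np\ge C\log n$. By Chernoff's inequality, $|d_i-d|\le\eta d$ for all $i$, except with probability $n^{-3}$.

We also use Theorem 5.2 of Lei and Rinaldo (2015), in the following form. There is an absolute constant $C''$ such that, if $np\ge\log n$, then $\|A-\mathbb EA\|_{\rm op}\le C''\sqrt{np}$ with probability at least $1-n^{-3}$.

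Since $\mathbb EA=pJ-pI$, the graph is $(d,C'/\sqrt d)$-balanced with probability at least $1-2n^{-3}$, where $C'=C''+1$.

## Appendix B. Proof of Proposition 6

Sort the coordinates of $x=\hat\theta-\theta$. Suppose two consecutive values differ by more than $\varepsilon$, and let $S$ be the set of items above this gap. Every accurate edge from $i\in S$ to $j\notin S$ has $\hat\theta_i-\hat\theta_j-\tilde z_{ij}>0$.

Lower all scores in $S$ by a small amount $s>0$. Each accurate edge of the cut decreases the objective by $s$, and each other edge of the cut increases it by at most $s$. The objective strictly decreases, and recentering does not change it. This contradicts minimality.

Hence $\max_ix_i-\min_ix_i\le(n-1)\varepsilon$. Since $x$ has mean zero, the claim follows. $\square$
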